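# A Constant-Factor Approximation for Packing Sporadic Real-Time Tasks on Identical Multiprocessor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned scheduling binds each recurrent task of a real-time system to one processor. The multiprocessor partitioned packing problem asks for the fewest identical processors on which all deadlines can be met in this way. For preemptive sporadic tasks with constrained or arbitrary deadlines, the known constant-factor guarantees either speed up the processors or restrict the task parameters. This paper gives a deterministic polynomial-time algorithm that does neither. For every set of independent arbitrary-deadline sporadic tasks, it allocates at most $600M^*$ unit-speed processors, where $M^*$ is the optimum under partitioned earliest-deadline-first scheduling. The partition is also schedulable with deadline-monotonic priorities, so the same factor holds for fixed-priority packing. A factor below $2$ is known to be impossible unless $\mathcal P=\mathcal{NP}$. We further show that first-fit deadline-monotonic partitioning, whose general analysis was open, allocates $\Theta((M^*)^2)$ processors in the worst case. Finally, we construct $N$ tasks that are globally schedulable on two processors but need $N$ processors when partitioned.

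**Keywords:** multiprocessor partitioned scheduling, sporadic tasks, approximation factors

## 1 Introduction

Recurrent activities in real-time systems are commonly described by the sporadic task model [22]. A task $\tau_i$ issues an unbounded sequence of jobs, released at least $T_i$ time units apart. Each job needs up to $C_i$ units of execution and is due $D_i$ time units after its release. Deadlines are called *implicit* if $D_i=T_i$ for all tasks, *constrained* if $D_i\le T_i$ for all tasks, and *arbitrary* if no relation is imposed.

Under *partitioned scheduling*, all jobs of a task run on the same processor. On each processor, preemptive earliest-deadline-first (EDF) scheduling is optimal [2, 20]. Fixed-priority policies are a common alternative, in particular the deadline-monotonic (DM) policy, which favors shorter relative deadlines.

Testing feasibility is co$\mathcal{NP}$-hard even on one processor [11], and choosing a partition includes bin packing. A polynomial-time algorithm is therefore granted additional resources, either faster processors or more of them.

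Augmentation by speed is well understood. The deadline-monotonic partitioning algorithm of Baruah and Fisher [1] has a speed-up factor of at most $3$ for arbitrary deadlines [7], and better bounds hold for constrained deadlines [7, 16]. The factor $3$ also holds with fixed priorities [5]. Approximation schemes exist when the ratio of the largest to the smallest relative deadline is suitably bounded [3, 8].

Augmentation by additional processors gives the *multiprocessor partitioned packing problem*, introduced by Chen and Chakraborty [8]. This is the question that arises when the processor type is fixed and the platform has to be sized. For implicit deadlines it is bin packing under EDF [12], and it has an asymptotic $3/2$-approximation under fixed priorities [18].

The closest work on general deadlines is by Chen, Bansal, Chakraborty, and von der Brüggen [6]. They obtain a $2\lambda$-approximation and an asymptotic $\frac{2}{1-\gamma}$-approximation, where
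$$\lambda=\max_i\max\{T_i/D_i,1\},\qquad \gamma=\max_i \frac{C_i}{\min\{T_i,D_i\}}.$$
Neither factor is bounded over all inputs. Unless $\mathcal P=\mathcal{NP}$, they exclude factors below $2$ and asymptotic approximation schemes.

They also identify two obstacles to a general guarantee. First, $N$ tasks may fit on one processor of speed $1+\epsilon$ and yet need $N$ processors of speed $1$, so speed-up results do not carry over. Second, deadline-monotonic partitioning has an approximation factor of $\Omega(N)$ under the best-fit and worst-fit strategies. They leave both the upper and the lower bound for first-fit open.

We are not aware of an earlier guarantee that is sublinear in $N$ and independent of the task parameters. Table 1 summarizes the situation.

| | Earlier results [6] | This paper |
|---|---|---|
| EDF packing, arbitrary deadlines | $2\lambda$; asymptotic $\frac{2}{1-\gamma}$; no $2-\epsilon$ unless $\mathcal P=\mathcal{NP}$ | $600$-approximation |
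| Fixed-priority packing, arbitrary deadlines | not considered | $600$-approximation |
| First-fit DM partitioning, unrestricted parameters | open | $\Theta((M^*)^2)$ processors in the worst case |

*Table 1: Results for the packing problem on identical unit-speed processors. $M^*$ is the optimum under partitioned EDF.*

**Our Contributions.** The main result, Theorem 7, is a deterministic polynomial-time $600$-approximation for arbitrary-deadline sporadic tasks, under both EDF and fixed priorities. Hence the best achievable factor does not grow with $N$, $\lambda$, or $1/(1-\gamma)$. The constant has not been optimized.

The difficulty lies in tasks whose laxity $D_i-C_i$ is a small fraction of $D_i$. Such a task can be endangered by a single job of another task, or by the accumulated utilization of tasks with much shorter deadlines. Section 3 represents it by an interval on a logarithmic axis. The first danger is then an overlap of intervals, and the second is a bound on a prefix sum of utilizations. The two are linked, because a task with an interval of length $\ell$ tolerates utilization $2^{-\ell}$. Section 4 uses this link to round a fractional packing with constant loss.

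Section 5 shows that first-fit deadline-monotonic partitioning never allocates more than $22(M^*)^2+16M^*$ processors, and that it can allocate more than $(M^*)^2/4$. Section 6 shows that lower bounds which remain valid under global scheduling cannot certify any constant factor.

Several ingredients are borrowed:

- The separation of loose and tight tasks follows work on machine minimization [9], and our treatment of loose tasks is a version of the $\gamma$-dependent analysis in [6].
- The fractional packing is computed by multiplicative weights [24], and its truncation at a quantile is the filtering idea of Lin and Vitter [19].
- Lemma 6 resembles signal strengthening in wireless scheduling [15].

Prefix-sum constraints without interval conflicts also arise in fixed-order scheduling, for which Berger, Rouhani, and Schröder [4] give a logarithmic approximation.

## 2 System Model

### 2.1 Task and Platform Model

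The input is a set $\mathbf T=\{\tau_1,\dots,\tau_N\}$ of independent sporadic tasks. The parameters $(C_i,T_i,D_i)$ are positive rationals encoded in binary. We assume $C_i\le\min\{T_i,D_i\}$, since otherwise no partition is feasible. Tasks are indexed so that $D_1\le\dots\le D_N$, and "earlier", "later", "first" and "last" refer to this order.

The *utilization* of $\tau_i$ is $u_i=C_i/T_i$, and its *laxity* is $L_i=D_i-C_i$. For a task set $\mathbf X$, let $u(\mathbf X)$ be its total utilization and let $\mathbf X_{<i}=\{\tau_j\in\mathbf X:j<i\}$.

Processors are identical and have unit speed. Scheduling is preemptive. Under DM, a smaller index means a higher priority. We write $\log$ for the logarithm to base $2$, and the maximum of an empty set is $0$.

### 2.2 Problem Definition

A task set is *feasible* if EDF meets all its deadlines on one processor for every legal release pattern.

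**Definition 1.** The *multiprocessor partitioned packing problem* is to partition $\mathbf T$ into the minimum number $M^*$ of feasible sets. In the *fixed-priority* version, each set must be schedulable under some fixed priority order.

By the optimality of EDF, the fixed-priority optimum is at least $M^*$.

### 2.3 Demand Bound Function

The demand bound function of $\tau_j$ is
$$\mathrm{dbf}(\tau_j,t)=\max\left\{0,\left\lfloor\frac{t-D_j}{T_j}\right\rfloor+1\right\}C_j .$$
By [2], a set $\mathbf X$ is feasible if and only if
$$\sum_{\tau_j\in\mathbf X}\mathrm{dbf}(\tau_j,t)\le t\qquad\text{for all }t\ge0. \tag{1}$$
In particular, a feasible set has $u(\mathbf X)\le1$.

A set $\mathbf X$ of tasks earlier than $\tau_i$ *admits* $\tau_i$ if
$$\sum_{\tau_j\in\mathbf X}(C_j+u_jD_i)\le L_i\qquad\text{and}\qquad u_i+u(\mathbf X)\le1. \tag{2}$$
Otherwise it *rejects* $\tau_i$. A set $\mathbf X$ *passes the linear test* if $\mathbf X_{<i}$ admits $\tau_i$ for every $\tau_i\in\mathbf X$.

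**Lemma 2** (Fisher, Baruah, and Baker [13]). *A set of arbitrary-deadline tasks that passes the linear test is schedulable under DM on one processor. Hence it is feasible.*

## 3 Reduction to Tight Tasks

We distinguish three classes of tasks. A task $\tau_i$ is

- *isolated* if $u_i>1/2$ or $L_i=0$;
- *loose* if it is not isolated and $L_i\ge D_i/7$;
- *tight* otherwise.

Thus a tight task satisfies $u_i\le1/2$, $0<6L_i<C_i$, and $D_i<\frac76C_i$.

**Lemma 3.** *There are at most $2M^*$ isolated tasks. If $\tau_i$ is loose, then any family of disjoint sets of earlier tasks, each of which rejects $\tau_i$, has fewer than $14M^*$ members.*

*Proof.* Two tasks of utilization above $1/2$ cannot share a processor. By (1), neither can two tasks of laxity zero. This proves the first statement.

Let $\tau_i$ be loose and let $\mathbf X$ reject it. If the first condition of (2) fails, then $\sum_{\tau_j\in\mathbf X}(C_j+u_jD_i)>D_i/7$. If the second fails, then $u(\mathbf X)>1/2$ and the same inequality holds.

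Summing (1) at $t=D_i$ over an optimal partition gives $\sum_{j<i}C_j\le M^*D_i$. Also $u(\mathbf T)\le M^*$. Hence $\sum_{j<i}(C_j+u_jD_i)\le2M^*D_i$, and the second statement follows. ∎

Consequently, first-fit in index order with condition (2) packs all loose tasks on at most $14M^*$ processors.

For a tight task $\tau_i$, define
$$a_i=\log L_i,\qquad b_i=\log C_i,\qquad I_i=(a_i,b_i],\qquad \ell_i=b_i-a_i>2 .$$
Note that $2^{-\ell_i}=L_i/C_i<1/6$.

If $b_j\le a_i$, that is, $C_j\le L_i$, then $D_j<\frac76L_i<D_i$ and hence $j<i$. So disjoint intervals appear from left to right in index order. We call a set of tight tasks *sequential* if its intervals are pairwise disjoint.

**Definition 4.** A *$\rho$-configuration* is a sequential set $\mathbf S$ with $u(\mathbf S_{<i})\le\rho\,2^{-\ell_i}$ for every $\tau_i\in\mathbf S$. A *configuration* is a $1$-configuration.

Every subset of a configuration is a configuration, and so is every singleton. The next two lemmas show that configurations describe feasibility up to a constant factor in the number of processors.

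**Lemma 5.** *Every feasible set $\mathbf S$ of tight tasks is a configuration.*

*Proof.* Fix $\tau_i\in\mathbf S$. For $\tau_j\in\mathbf S_{<i}$, let $n_j=\lfloor(D_i-D_j)/T_j\rfloor+1\ge1$. Condition (1) at $t=D_i$ gives
$$\sum_{\tau_j\in\mathbf S_{<i}}n_jC_j\le L_i .$$
In particular $C_j\le L_i$, so $\mathbf S$ is sequential.

Now apply (1) at $t=D_j+n_jT_j>D_i$. It gives $C_i+(n_j+1)C_j\le D_j+n_jT_j$. Since $D_j<2C_j$, we obtain $n_jT_j\ge C_i$, and hence $u_j\le n_jC_j/C_i$. Summing over $j$ yields $u(\mathbf S_{<i})\le L_i/C_i$. ∎

**Lemma 6.** *Every $4$-configuration $\mathbf S$ can be split in polynomial time into six sets that pass the linear test.*

*Proof.* In a sequential set, each execution time is less than one sixth of the next. Hence, for $\tau_i\in\mathbf S$,
$$\sum_{\tau_j\in\mathbf S_{<i}}(C_j+u_jD_i)\le\frac65L_i+4\,\frac{L_i}{C_i}\,D_i\le\left(\frac65+\frac{14}3\right)L_i<6L_i .$$
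Distribute the tasks over six sets in index order. When $\tau_i$ is considered, one of the six sets contributes at most $L_i$ to this sum. That set has utilization at most $L_i/D_i<1/7$. Since $u_i\le1/2$, it admits $\tau_i$, and we add $\tau_i$ to it. ∎

## 4 A Constant-Factor Approximation Algorithm

**Theorem 7.** *There is a deterministic polynomial-time algorithm that partitions any set of independent arbitrary-deadline sporadic tasks into at most $600M^*$ sets, each schedulable under both preemptive DM and preemptive EDF on a unit-speed processor. It is therefore a $600$-approximation for the multiprocessor partitioned packing problem and for its fixed-priority version.*

Algorithm 1 lists the steps. Steps 3 to 5 are developed below, where all tasks are tight and their number is $n\ge1$. If there is no tight task, the algorithm stops after Step 2.

> **Algorithm 1: Packing without speed-up**
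>
> 1. Give each isolated task its own processor.
> 2. Pack the loose tasks on new processors by first-fit in index order, using (2).
> 3. Compute a fractional packing of the tight tasks into configurations, and derive a threshold for each task (Section 4.1).
> 4. Partition the tight tasks into tracks, which respect the thresholds pairwise (Section 4.2).
> 5. Cut the tracks into bundles and reassemble these into $4$-configurations (Section 4.3).
> 6. Place each $4$-configuration on six new processors (Lemma 6).

### 4.1 Fractional Packing and Thresholds

Let $\varepsilon=1/400$ and $K=\varepsilon^{-2}\lceil\log 2n\rceil$. Then $K$ is a multiple of $32$, and $K\ge\varepsilon^{-2}\ln n$.

**Lemma 8.** *In polynomial time one can compute a list $\mathbf S_1,\dots,\mathbf S_R$ of configurations, with repetitions allowed, such that every tight task belongs to exactly $K$ entries and $z:=R/K\le1.01M^*$.*

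*Proof.* Given positive task weights, a configuration of at least $1-\varepsilon$ times the maximum weight can be found as follows. Round the weights down to multiples of $\varepsilon/n$ times the largest weight. Since singletons are configurations, this loses at most an $\varepsilon$ fraction of the optimum. There are only $O(n^2/\varepsilon)$ possible rounded totals.

For each task $\tau_j$ and each total, a dynamic program stores the least utilization of a configuration with that total and with last task $\tau_j$. A task $\tau_i$ can be appended exactly when $C_j\le L_i$ and this utilization is at most $L_i/C_i$. So the table can be filled in index order in polynomial time.

We build the list in rounds. A task that occurs in $c<K$ entries so far has weight $(1-\varepsilon)^c$. A task that occurs in $K$ entries is removed. Let $V$ be the total weight of the remaining tasks. By Lemma 5, some configuration of remaining tasks has weight at least $V/M^*$. We append one of weight at least $(1-\varepsilon)V/M^*$, which decreases $V$ by at least $\varepsilon(1-\varepsilon)V/M^*$.

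Just before the last round,
$$(1-\varepsilon)^{K-1}\le V\le n\exp\bigl(-(R-1)\varepsilon(1-\varepsilon)/M^*\bigr).$$
Using $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, we get
$$R\le1+M^*\left(\frac{\ln n}{\varepsilon(1-\varepsilon)}+\frac{K-1}{(1-\varepsilon)^2}\right)\le KM^*\left(\frac{\varepsilon}{1-\varepsilon}+\frac1{(1-\varepsilon)^2}\right)\le1.01KM^* .$$
∎

An *occurrence* of $\tau_j$ is a pair $(j,s)$ with $\tau_j\in\mathbf S_s$. Its *level* is
$$\Lambda(j,s)=\max\{\ell_i:\tau_i\in\mathbf S_s,\ i>j\}.$$
Every occurrence satisfies
$$u_j+u\bigl((\mathbf S_s)_{<j}\bigr)\le2^{-\Lambda(j,s)}. \tag{3}$$
If $\mathbf S_s$ contains a later task, this follows from Definition 4. Otherwise the level is $0$, and the left side is at most $1/2+1/6$.

Sort the $K$ occurrences of $\tau_j$ by level, breaking ties arbitrarily. Call the $K/8$ largest *high* and the others *low*. The *threshold* $p_j$ is the smallest level of a high occurrence. Thus low occurrences have level at most $p_j$, high occurrences have level at least $p_j$, and (3) gives
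$$u_j\le2^{-p_j}. \tag{4}$$

**Definition 9.** A *track* is a sequential set in which $\ell_i\le p_j$ whenever $\tau_j$ is earlier than $\tau_i$.

Being a track is a condition on pairs of tasks. We use the low occurrences to find a partition into few tracks. The high occurrences will then pay for restoring the bounds on sums of utilizations.

Both steps use Dilworth's theorem [10]: a finite partial order can be partitioned into as many chains as its largest antichain has elements. Such a partition is computable by bipartite matching [14].

### 4.2 Partitioning into Tracks

Call $\tau_j$ *exposed* if at least $K/8$ of its low occurrences have level below $\ell_j$. Otherwise call it *sheltered*. A sheltered task has more than $3K/4$ occurrences with level in $[\ell_j,p_j]$, and we call these occurrences *good*.

**Lemma 10.** *The exposed tasks can be partitioned in polynomial time into at most $8z$ tracks.*

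*Proof.* Write $\tau_j\prec\tau_i$ if $b_j\le a_i$, $\ell_i<\ell_j$, and $\ell_i\le p_j$. This relation is a strict partial order, and its chains are tracks.

Mark every low occurrence $(j,s)$ of an exposed task with $\Lambda(j,s)<\ell_j$. Suppose $(j,s)$ and $(i,s)$ are both marked and $j<i$. Then $b_j\le a_i$ and $\ell_i\le\Lambda(j,s)$. This level is below $\ell_j$ and at most $p_j$, so $\tau_j\prec\tau_i$.

Hence the tasks of an antichain have at most one marked occurrence in each entry. Each of them has at least $K/8$ marked occurrences, so an antichain has at most $8R/K=8z$ elements. ∎

For the sheltered tasks, we turn the entries into step functions and sort these functions pointwise. Their steps are aligned to dyadic grids, so that the sorted order cannot change too quickly.

For $\ell\ge1$, let $g(\ell)$ be the largest power of two not exceeding $\ell$. The *anchor* $\theta_i$ of $\tau_i$ is the smallest integer multiple of $g(\ell_i)$ that is at least $a_i$. Then $a_i\le\theta_i<b_i$. For each entry $s$, define the non-increasing function
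$$h_s(x)=\max\{\ell_i:\tau_i\in\mathbf S_s,\ \theta_i\ge x\},\qquad x\in\mathbb R .$$
If $\tau_j\in\mathbf S_s$, the tasks of $\mathbf S_s$ with anchor at least $b_j$ are exactly those later than $\tau_j$. Hence
$$h_s(b_j)=\Lambda(j,s). \tag{5}$$

At each point $x$, order the entries by non-increasing $h_s(x)$, breaking ties by $s$. The position of an entry in this order is its *rank at $x$*. Let $H_y(x)$ be the value $h_s(x)$ of the entry with rank $y$ at $x$. Each function $H_y$ is non-increasing, because every $h_s$ is.

**Lemma 11.** *Let $x\le x'$ and $\ell\ge1$, and suppose that $[x,x')$ contains no multiple of $g(\ell)$. Then every entry with $h_s(x)\ge\ell$ has the same rank at $x$ and at $x'$.*

*Proof.* If $h_s(x)\ge\ell$, this value is attained by a task with $\ell_i\ge\ell$ and $\theta_i\ge x$. Its anchor is a multiple of $g(\ell)$, so $\theta_i\ge x'$. Thus $h_s(x')=h_s(x)$. Every other entry has value below $\ell$ at both points. ∎

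The *window* of a sheltered task $\tau_j$ is the set of ranks
$$W_j=\{y:\ell_j\le H_y(b_j)\le p_j\}.$$
It consists of the integers in $(\alpha_j,\beta_j]$, where
$$\alpha_j=|\{s:h_s(b_j)>p_j\}|,\qquad\beta_j=|\{s:h_s(b_j)\ge\ell_j\}| .$$
Let $w_j=\beta_j-\alpha_j$ be its size.

**Lemma 12.** *For every point $x$ and every finite set $Y$ of integers, at most $4|Y|/K$ sheltered tasks $\tau_j$ satisfy both $x\in I_j$ and $W_j\subseteq Y$.*

*Proof.* Say that $\tau_j$ *uses* rank $y$ if it has a good occurrence $(j,s)$ such that $s$ has rank $y$ at $b_j$. Each sheltered task uses more than $3K/4$ distinct ranks, and by (5) they all lie in $W_j$. It therefore suffices to show that a rank $y$ is used by at most three tasks whose intervals contain $x$.

Suppose four such tasks use $y$, through occurrences $(j_1,s_1),\dots,(j_4,s_4)$ with $b_{j_1}\le\dots\le b_{j_4}$. The four entries are distinct, because each entry is sequential. Put $\ell=\ell_{j_4}$. For each $k$,
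$$h_{s_k}(b_{j_k})=H_y(b_{j_k})\ge H_y(b_{j_4})=\Lambda(j_4,s_4)\ge\ell .$$
For $k=1,2,3$, rank $y$ belongs to $s_k$ at $b_{j_k}$ and to a different entry at $b_{j_{k+1}}$. By Lemma 11, each of the three intervals $[b_{j_k},b_{j_{k+1}})$ contains a multiple of $g(\ell)$. Hence
$$b_{j_4}-b_{j_1}>2g(\ell)>\ell .$$
But $a_{j_4}<x\le b_{j_1}$ implies $b_{j_4}-b_{j_1}<\ell$, a contradiction. ∎

**Lemma 13.** *The sheltered tasks can be partitioned in polynomial time into at most $32z$ tracks.*

*Proof.* The *colors* are the multiples of $K/32$ in $\{1,\dots,R\}$. There are at most $32z$ of them.

Process the sheltered tasks by non-decreasing $\beta_j$, breaking ties by non-increasing $\ell_j$. Give $\tau_j$ a color in
$$(\alpha_j,\ \alpha_j+w_j/2] \tag{6}$$
that has not been given to a task whose interval meets $I_j$.

We show that such a color exists. The range (6) contains more than $16w_j/K-1$ colors. Call $\tau_i$ a *blocker* if it was processed before $\tau_j$, its interval meets $I_j$, and its color lies in (6). Blockers have two properties.

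*The window of a blocker lies in $Y=(\beta_j-2w_j,\beta_j]\cap\mathbb Z$.* The processing order gives $\beta_i\le\beta_j$. The color of $\tau_i$ exceeds $\alpha_j$ and is at most $(\alpha_i+\beta_i)/2$. Thus
$$\alpha_i>2\alpha_j-\beta_i\ge2\alpha_j-\beta_j=\beta_j-2w_j .$$

*The interval of a blocker contains $b_j$ or $a_j+\eta$, for one sufficiently small $\eta>0$.* If $b_i\ge b_j$, then $I_i$ contains $b_j$, since the intervals meet. Suppose $b_i<b_j$. If we had $\ell_i<\ell_j$, the monotonicity of the functions $h_s$ would give $\beta_i\ge\beta_j$, and $\tau_j$ would have been processed first. So $\ell_i\ge\ell_j$, and hence $a_i<a_j<b_i$.

Apply Lemma 12 to $Y$ at each of the two points. It bounds each count by $8w_j/K$, and $\tau_j$ itself is included in both counts. There are therefore at most $16w_j/K-2$ blockers, so a color is available.

Finally, consider the tasks of one color $y$. They form a sequential set, and $y$ lies in all their windows. If $\tau_j$ is earlier than $\tau_i$ in this set, then
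$$\ell_i\le H_y(b_i)\le H_y(b_j)\le p_j .$$
So the set is a track. ∎

### 4.3 From Tracks to Processors

We now have at most $40z$ tracks. A track need not be a $4$-configuration, because many small utilizations can accumulate in it. We cut the tracks into pieces and join the pieces in a different way.

For each task $\tau_j$, define its *grade* $e_j$ and its *size* $\omega_j$ by
$$e_j=\max\{\lfloor\ell_i\rfloor:\tau_i\text{ is later than }\tau_j\text{ in the same track}\},\qquad\omega_j=u_j2^{e_j}.$$
By Definition 9, $e_j\le p_j$. Hence $\omega_j\le1$ by (4).

Grades are non-increasing along a track. A *run* is a maximal consecutive part of a track with a common grade. The definition of the grade of the preceding task gives
$$\lfloor\ell_i\rfloor\le e_i\quad\text{whenever }\tau_i\text{ is not the first task of its run.} \tag{7}$$

Cut each run into *bundles* by next-fit: scan its tasks in order, and start a new bundle whenever the total size would otherwise exceed $1$. Let $e(B)$ be the common grade of the tasks in a bundle $B$. Then $u(B)\le2^{-e(B)}$.

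Write $B\prec B'$ if all of the following hold:

- **(O1)** every interval of $B$ lies to the left of every interval of $B'$;
- **(O2)** $e(B)>e(B')$;
- **(O3)** $\lfloor\ell_i\rfloor\le e(B)$ for every $\tau_i\in B'$.

This is a strict partial order. In particular, if $B\prec B'\prec B''$, then every $\tau_i\in B''$ has $\lfloor\ell_i\rfloor\le e(B')<e(B)$. By the definition of grades, bundles from different runs of the same track are comparable.

**Lemma 14.** *The union of a chain of bundles is a $4$-configuration.*

*Proof.* The union is sequential by (O1). Let $\tau_i$ belong to the bundle $B'$ of the chain.

By (O3), all preceding bundles have grade at least $\lfloor\ell_i\rfloor$. If $B'$ contains a task earlier than $\tau_i$, then (7) shows that $B'$ also has grade at least $\lfloor\ell_i\rfloor$. By (O2), the grades in the chain are distinct integers. The tasks before $\tau_i$ thus have total utilization at most
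$$\sum_{e\ge\lfloor\ell_i\rfloor}2^{-e}=2^{1-\lfloor\ell_i\rfloor}\le4\cdot2^{-\ell_i}.$$
∎

**Lemma 15.** *Every antichain of bundles has at most $96z$ elements.*

*Proof.* Fix an antichain. The bundles that it takes from any one track lie in a single run.

Suppose a track contributes at least three bundles. Let $B^-$ and $B^+$ be the first and last of them. Call a task of this run *inner* if it comes after $B^-$ and is not later than the first task of $B^+$. Tracks contributing at most two bundles have no inner tasks.

Consider a bundle of the run strictly between $B^-$ and $B^+$. Together with the first task of the next bundle, it has size greater than $1$. All these tasks are inner, and each inner task is counted at most twice in this way. If $\Omega$ denotes the total size of all inner tasks, the antichain therefore has at most
$$2\cdot40z+2\Omega \tag{8}$$
elements.

We claim that any two inner tasks satisfy
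$$b_j\le a_i\ \Longrightarrow\ e_j\le e_i. \tag{9}$$
Suppose instead that $b_j\le a_i$ and $e_j>e_i$. Take the bundle $B^-$ from the track of $\tau_j$ and the bundle $B^+$ from the track of $\tau_i$.

- The intervals of $B^-$ lie to the left of $I_j$, and those of $B^+$ start at or after $a_i$. This gives (O1).
- We have $e(B^-)=e_j>e_i=e(B^+)$. This gives (O2).
- No task of $B^+$ is first in its run. By (7), each $\tau_k\in B^+$ has $\lfloor\ell_k\rfloor\le e_i<e_j$. This gives (O3).

So $B^-\prec B^+$, which is impossible in an antichain. This proves (9).

Now fix an entry $\mathbf S_s$, and let $\mathbf X$ be the set of inner tasks that have a high occurrence in it. If $\mathbf X$ is nonempty, let $\tau_i$ be its last task. Since $\mathbf X$ is sequential, (9) gives
$$e_j\le e_i\le p_i\le\Lambda(i,s)\qquad\text{for all }\tau_j\in\mathbf X .$$
By (3),
$$\sum_{\tau_j\in\mathbf X}\omega_j\le2^{\Lambda(i,s)}u(\mathbf X)\le1 .$$
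Every task has exactly $K/8$ high occurrences. Summing over the $R$ entries gives $(K/8)\,\Omega\le R$, that is, $\Omega\le8z$. Substituting this into (8) proves the lemma. ∎

*Proof of Theorem 7.* Lemmas 14 and 15 and Dilworth's theorem give a partition of the tight tasks into at most $96z$ $4$-configurations. Lemma 6 splits these into at most $576z$ sets that pass the linear test. By Lemmas 3 and 8, the total number of processors is at most
$$2M^*+14M^*+576\cdot1.01M^*<600M^* .$$
The tasks on every processor pass the linear test, so Lemma 2 gives schedulability under DM and EDF.

The list has $R\le nK=O(n\log 2n)$ entries, and the functions $h_s$ are evaluated only at the points $b_j$. All endpoints, lengths, levels and thresholds are logarithms of rationals of polynomial encoding length. Anchors and grades are integers of polynomial magnitude. Every comparison can therefore be carried out exactly on rationals, and the algorithm runs in polynomial time. It does not need to know $M^*$. ∎

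## 5 Deadline-Monotonic Partitioning with First-Fit

The algorithm of Baruah and Fisher [1], adapted to packing in [6], considers the tasks in index order. A processor holding the set $\mathbf X$ accepts $\tau_i$ if
$$C_i+\sum_{\tau_j\in\mathbf X}\bigl(C_j+u_j(D_i-D_j)\bigr)\le D_i\qquad\text{and}\qquad u_i+u(\mathbf X)\le1. \tag{10}$$
First-fit chooses the accepting processor with the smallest number and opens a new processor if none accepts. We use only two properties of this test:

- **(P1)** A processor accepts $\tau_i$ whenever its current set admits $\tau_i$ in the sense of (2).
- **(P2)** The set on every processor remains feasible.

For (10), the first is immediate and the second is proved in [1].

Both properties also hold if (10) is replaced by the exact test (1). Indeed, let $\mathbf X$ be feasible and admit $\tau_i$. Adding $\tau_i$ creates no demand before $D_i$, and the total demand at $t\ge D_i$ is at most $D_i+(t-D_i)(u_i+u(\mathbf X))\le t$.

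**Theorem 16.** *For every $k\ge2$, there is a constrained-deadline task set with $N\le k^3$ and $k\le M^*\le2k-1$ on which first-fit deadline-monotonic partitioning allocates $k^2$ processors. This holds with either (10) or the exact test.*

*Proof.* The construction has $k$ phases. In each phase, tasks of negligible utilization steer $k$ marker tasks to $k$ different processors. The markers make these processors unusable in later phases, although all $k$ of them would fit on one processor. The parameters and their verification are in the Appendix. ∎

**Theorem 17.** *On every arbitrary-deadline task set, first-fit deadline-monotonic partitioning allocates at most $22(M^*)^2+16M^*$ processors. This holds with either (10) or the exact test.*

*Proof.* Lemma 3 accounts for the processors that hold an isolated or loose task. For a tight task, we count the processors of an optimal partition whose accumulated utilization is too large for it. This count is less than $M^*$. An induction shows that each increase of the count moves the task by at most $22M^*$ processors. The full argument is in the Appendix. ∎

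The worst-case number of processors is thus $\Theta((M^*)^2)$. First-fit also never allocates more than $N$ processors. In terms of $N$, its worst-case approximation factor therefore lies between $\Omega(N^{1/3})$ and $O(N^{1/2})$.

## 6 The Gap to Global Scheduling

For a fixed collection of jobs, forbidding migration increases the required number of processors by only a constant factor [17]. Megow and Zondervan [21] recently showed that $2m-1$ processors can replace $m$. Partitioning is more restrictive, since all jobs of a task must stay together, and the analogous statement fails.

**Theorem 18.** *For every $N\ge2$, there are $N$ constrained-deadline tasks with $M^*=N$ that are schedulable under global DM on two processors.*

*Proof.* Let $Q=8N^2$, and set
$$D_i=Q^i,\qquad T_i=Q^{i+1},\qquad L_i=\frac{D_i}{4Q},\qquad C_i=D_i-L_i .$$
For $j<i$, the period $T_j$ divides $D_i$. Hence
$$\mathrm{dbf}(\tau_j,D_i)=\frac{D_i}{Q}\left(1-\frac1{4Q}\right)>L_i .$$
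No two tasks can share a processor, so $M^*=N$.

Under global DM, the two pending jobs of highest priority are executed. Assume inductively that the tasks before $\tau_i$ meet their deadlines. The *span* of a job is the half-open interval from its release to its deadline. A job of $\tau_i$ waits only when spans of two tasks $\tau_j,\tau_k$ with $j<k<i$ overlap.

Its own span meets at most $D_i/T_k+1\le2D_i/T_k$ spans of $\tau_k$. Each of these meets at most $2D_k/T_j$ spans of $\tau_j$. One pair of tasks therefore causes waiting time at most
$$\frac{2D_i}{T_k}\cdot\frac{2D_k}{T_j}\cdot D_j=\frac{4D_i}{Q^2}.$$
There are fewer than $N^2/2$ pairs, so the total waiting time is less than $2N^2D_i/Q^2=L_i$. The job meets its deadline. ∎

Total utilization and total demand are lower bounds that also hold for global scheduling. By Theorem 18, every such bound can be smaller than $M^*$ by a factor of $N/2$. The fractional packing of Section 4.1 avoids this loss because each configuration describes a single processor.

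## 7 Concluding Remarks

The multiprocessor partitioned packing problem admits a constant-factor approximation for arbitrary-deadline sporadic tasks, under both EDF and fixed priorities and without any speed-up. The first-fit strategy does not achieve this, even with an exact EDF test.

Our constant is too large to serve as a practical sizing rule. The main remaining question is where the best factor lies between the lower bound of $2$ from [6] and the upper bound of $600$. It also remains open whether a simple greedy rule achieves a constant factor, and what the exact growth of the first-fit factor is as a function of $N$.

## References

[1] S. Baruah and N. Fisher. The partitioned multiprocessor scheduling of sporadic task systems. *RTSS*, 2005.

[2] S. Baruah, A. Mok, and L. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. *RTSS*, 1990.

[3] N. Bansal, C. Rutten, S. van der Ster, T. Vredeveld, and R. van der Zwaan. Approximating real-time scheduling on identical machines. *LATIN*, 2014.

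[4] A. Berger, A. Rouhani, and M. Schröder. Fixed order scheduling with deadlines. arXiv:2412.10760, 2024.

[5] J.-J. Chen. Partitioned multiprocessor fixed-priority scheduling of sporadic real-time tasks. *ECRTS*, 2016.

[6] J.-J. Chen, N. Bansal, S. Chakraborty, and G. von der Brüggen. Packing sporadic real-time tasks on identical multiprocessor systems. *ISAAC*, 2018. arXiv:1809.04355.

[7] J.-J. Chen and S. Chakraborty. Resource augmentation bounds for approximate demand bound functions. *RTSS*, 2011.

[8] J.-J. Chen and S. Chakraborty. Partitioned packing and scheduling for sporadic real-time tasks in identical multiprocessor systems. *ECRTS*, 2012.

[9] L. Chen, N. Megow, and K. Schewior. An $O(\log m)$-competitive algorithm for online machine minimization. *SODA*, 2016.

[10] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1950.

[11] F. Eisenbrand and T. Rothvoß. EDF-schedulability of synchronous periodic task systems is coNP-hard. *SODA*, 2010.

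[12] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica* 1, 1981.

[13] N. Fisher, S. Baruah, and T. P. Baker. The partitioned scheduling of sporadic tasks according to static-priorities. *ECRTS*, 2006.

[14] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the AMS* 7, 1956.

[15] M. M. Halldórsson and R. Wattenhofer. Wireless communication is in APX. *ICALP*, 2009.

[16] X. Han, L. Zhao, Z. Guo, and X. Liu. An improved speedup factor for sporadic tasks with constrained deadlines under dynamic priority scheduling. arXiv:1807.08579, 2018.

[17] B. Kalyanasundaram and K. Pruhs. Eliminating migration in multi-processor scheduling. *Journal of Algorithms* 38, 2001.

[18] A. Karrenbauer and T. Rothvoß. A 3/2-approximation algorithm for rate-monotonic multiprocessor scheduling of implicit-deadline tasks. *WAOA*, 2010.

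[19] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *STOC*, 1992.

[20] C. L. Liu and J. W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM* 20, 1973.

[21] N. Megow and B. Zondervan. The power of migration on identical machines is two. arXiv:2611.12034, 2026.

[22] A. K. Mok. *Fundamental design problems of distributed systems for the hard-real-time environment.* PhD thesis, MIT, 1983.

[23] N. S. Narayanaswamy and R. Subhash Babu. A note on first-fit coloring of interval graphs. *Order* 25, 2008.

[24] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* 20, 1995.

## Appendix

### Proofs related to Section 5

**Proof of Theorem 16.** Let $Z=3k^3$, $A=Z^{2k+1}$, and $\delta_r=Z^{-2r}$. There are phases $r=1,\dots,k$, each with rounds $q=1,\dots,k$. Round $q$ of phase $r$ has the overall number $c=(r-1)k+q$ and contains

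- $q-1$ *filler* tasks, each with relative deadline $A^c$ and utilization $1/A$;
- one *marker* task, with relative deadline $2A^c$ and utilization $\delta_r/Z$.

Every task of phase $r$ has $C_i=(1-\delta_r)D_i$ and $T_i=C_i/u_i$. Thus $L_i=\delta_rD_i$ and $T_i\ge D_i$. The number of tasks is $N=k^2(k+1)/2\le k^3$. The rounds are processed in order, and the marker comes last in its round.

We establish three facts.

1. *Two tasks of the same round are infeasible together.* If $\tau_j$ is the earlier one and $\tau_i$ the later one, then $C_j\ge A^c/2>2\delta_rA^c\ge L_i$.

2. *A task $\tau_i$ of phase $r$ is infeasible together with a marker $\tau_j$ of an earlier phase.* Here $u_j\ge Z\delta_r$ and $D_j\le D_i/2$. Hence
$$\mathrm{dbf}(\tau_j,D_i)\ge u_j(D_i-D_j)\ge ZL_i/2>L_i .$$

3. *A task $\tau_i$ of phase $r$ is admitted by any set of tasks from earlier rounds that contains no marker of an earlier phase.* Since $1/A\le\delta_r/Z$, each task $\tau_j$ of such a set satisfies
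$$C_j\le2D_i/A\le2L_i/Z\qquad\text{and}\qquad u_jD_i\le L_i/Z .$$
The sum in (2) is at most $3NL_i/Z\le L_i$. The total utilization is at most $N/Z\le1$.

Suppose that exactly $(r-1)k$ processors are open at the start of phase $r$, and that each holds a marker. By Fact 2 and (P2), none of them accepts a task of phase $r$.

By Facts 1 and 3, together with (P1) and (P2), the $q$ tasks of round $q$ go to processors $(r-1)k+1,\dots,(r-1)k+q$. The marker goes to the last of these. At the end of the phase, exactly $rk$ processors are open, and each holds a marker. By induction, first-fit allocates $k^2$ processors.

For comparison, place the $h$-th filler of every round on processor $h$, for $h\le k-1$. Use one further processor for the markers of each phase. By Fact 3, all these sets pass the linear test, so $M^*\le2k-1$. Fact 1, applied to a round with $k$ tasks, gives $M^*\ge k$. ∎

**Proof of Theorem 17.** We use the following theorem of Narayanaswamy and Subhash Babu [23]. If no point lies in more than $\kappa$ intervals of a finite family, then first-fit coloring of their intersection graph uses at most $8\kappa$ colors, in any presentation order.

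Write $m=M^*$. By (P1), every task is rejected, on arrival, by all processors numbered below its own. By Lemma 3, the loose tasks lie on the first $14m$ processors, and at most $2m$ processors hold isolated tasks.

Delete all processors that hold a loose or isolated task, together with their tasks, and renumber the rest in order. This deletes at most $16m$ processors and preserves the rejection property. All remaining tasks are tight. Let $\pi(i)$ be the new number of the processor holding $\tau_i$. It suffices to show that $\pi(i)\le22m^2$.

By Lemma 5, the remaining tasks can be partitioned into $m$ configurations, possibly empty, which we call *groups*. By (P2) and Lemma 5, the set on each first-fit processor is sequential.

We first record a consequence of rejection:

> **(R)** If a sequential set $\mathbf X$ rejects a tight task $\tau_i$ and $u(\mathbf X)\le L_i/(2D_i)$, then the last task $\tau_k$ of $\mathbf X$ has $C_k>L_i/3$.

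Indeed, the second condition of (2) holds, so the first must fail. The execution times in $\mathbf X$ therefore sum to more than $L_i/2$. Their sum is at most $\frac65C_k$, which proves (R).

Put $\sigma_i=L_i/C_i$. Let $\nu(i)$ be the number of groups $\mathbf G$ with $u(\mathbf G_{<i})>\sigma_i$. The group of $\tau_i$ is not counted, so $0\le\nu(i)\le m-1$. We prove by induction on $\nu(i)$ that
$$\pi(i)\le22m\,(\nu(i)+1). \tag{11}$$
Fix $\tau_i$ and put $P=22m\,\nu(i)$. All processor contents below refer to the moment when $\tau_i$ arrives, unless stated otherwise.

*Step 1: few processors beyond $P$ have high utilization.* Call a task $\tau_j$ with $j<i$ *late* if its group $\mathbf G$ satisfies $u(\mathbf G_{<j})>\sigma_i$. Since $\mathbf G$ is a configuration, a late task has $\sigma_j>\sigma_i$. Every group counted by $\nu(j)$ is then counted by $\nu(i)$. Moreover, $\mathbf G$ is counted by $\nu(i)$ but not by $\nu(j)$. Hence $\nu(j)<\nu(i)$, and the induction hypothesis gives $\pi(j)\le P$. In particular, there are no late tasks when $\nu(i)=0$.

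Processors numbered above $P$ thus hold no late tasks. In each group, consider the tasks before $\tau_i$ that are not late. All but the last of them have total utilization at most $\sigma_i$. At most $m$ processors hold one of these last tasks. The other processors numbered above $P$ have total utilization at most $m\sigma_i$.

Call a processor *light* if its number lies strictly between $P$ and $\pi(i)$ and its utilization is at most $L_i/(2D_i)$. Since $L_i/(2D_i)>\sigma_i/3$, fewer than $m+3m$ processors in this range are not light. If $F$ is the number of light processors, then
$$\pi(i)\le P+4m+F. \tag{12}$$

*Step 2: there are few light processors.* Associate the interval $J_j=(L_j/3,D_j]$ with each task $\tau_j$. Three tasks of one group, with indices $j_1<j_2<j_3$, satisfy
$$L_{j_3}\ge C_{j_2}>6L_{j_2}\ge6C_{j_1}>3D_{j_1}.$$
So $J_{j_1}$ and $J_{j_3}$ are disjoint. Hence every point lies in at most $2m$ of the intervals $J_j$.

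Call $\tau_j$ *recent* if $j<i$ and $D_j>L_i/3$. By (R), every light processor holds a recent task. If a recent task has $L_j<L_i$, then $J_j$ contains the point $L_i/3$. Discard the at most $2m$ light processors that hold such a task, and keep the other light processors.

Let $\tau_j$ be a recent task on a kept processor. Then $L_j\ge L_i$ and $D_j\le D_i$, so
$$\frac{L_j}{2D_j}\ge\frac{L_i}{2D_i}.$$
When $\tau_j$ arrived, each kept processor with a smaller number rejected it and had utilization at most $L_j/(2D_j)$. By (R), that processor held a task $\tau_k$ with $k<j$ and
$$D_k\ge C_k>L_j/3\ge L_i/3 .$$
Thus $\tau_k$ is recent, and $D_k\in J_k\cap J_j$.

For each kept processor, take the connected components of the union of the intervals $J_j$ of its recent tasks. Each point lies in at most $2m$ of the resulting intervals. An interval from the $q$-th kept processor meets an interval from every preceding kept processor, and it meets no other interval from its own processor.

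If we present these intervals processor by processor, first-fit coloring therefore gives color $q$ to all intervals of the $q$-th kept processor. By [23], there are at most $16m$ kept processors. Hence $F\le18m$.

Inequality (12) now gives $\pi(i)\le P+22m$, which is (11). Since $\nu(i)\le m-1$, at most $22m^2$ processors remain after the deletion. The total is at most $22m^2+16m$. ∎
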